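# On flat error bifunctions and maximality of subdifferentials of e-convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $e$ be a separately upper semicontinuous error bifunction on a Banach space, and call it flat if $\liminf_{t\downarrow 0}e(x,x+tv)/t=0$ for all $x$ and all $v\neq 0$. We prove that $e$ is flat if and only if, for every proper, lower semicontinuous and $e$-convex function $f$, the $e$-subdifferential $\partial^e f$ is the unique maximal $2e$-monotone extension of the Clarke-Rockafellar subdifferential $\partial^{CR}f$. Flatness is also equivalent to the maximality of $\partial^{CR}f$ itself, for all such $f$, if the space is finite dimensional, if each $e(x,\cdot)$ is Lipschitz near $x$, or if $e(x,y)$ depends only on $\|x-y\|$. Without such restrictions, this second equivalence fails in every infinite dimensional Banach space. In particular, the convexity and Lipschitz assumptions on $e$ in a theorem of Alizadeh, Bianchi and Pini are replaced by upper semicontinuity and a mild condition at the boundary of the domain of $f$.

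**Key words:** $e$-convexity, maximal $e$-monotonicity, Clarke-Rockafellar subdifferential, Dini derivative

**MSC:** 47H05 (49J52, 26B25)

## 1 Introduction and Preliminaries

Throughout, $X\neq\{0\}$ denotes a real Banach space, $B$ its open unit ball and $X^*$ its dual. An *error bifunction* is a symmetric map $e:X\times X\to[0,+\infty)$. We call it *separately upper semicontinuous* (separately usc) if every $e(\cdot,y)$, hence also every $e(x,\cdot)$, is upper semicontinuous on $X$.

Two pairs $(x,x^*),(y,y^*)\in X\times X^*$ are *$e$-monotonically related* when
$$\langle x^*-y^*,y-x\rangle\le e(x,y).$$
For $T:X\to2^{X^*}$, the pairs related to all points of $\operatorname{gr}(T)$ form the graph of the *polar* $T^{\tilde e}$. The operator $T$ is *$e$-monotone* if $T\subseteq T^{\tilde e}$, and *maximal $e$-monotone* if $T=T^{\tilde e}$; inclusions between operators refer to their graphs. By Zorn's lemma, each $e$-monotone operator has a maximal $e$-monotone extension.

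A function $f:X\to\mathbb R\cup\{+\infty\}$ is *$e$-convex* if
$$f((1-t)x+ty)\le(1-t)f(x)+tf(y)+t(1-t)e(x,y)\qquad\forall x,y\in X,\ t\in(0,1).\tag{1}$$
Its domain is then convex. We write $\Gamma_e(X)$ for the class of proper, lower semicontinuous, $e$-convex functions. The *$e$-subdifferential* of $f$ is empty outside $\operatorname{dom}(f)$, and at $x\in\operatorname{dom}(f)$ it is
$$\partial^ef(x)=\{x^*\in X^*:\ \langle x^*,y-x\rangle\le f(y)-f(x)+e(x,y)\quad\forall y\in X\}.\tag{2}$$
Adding two such inequalities shows that $\partial^ef$ is $2e$-monotone.

For $e=0$ this operator is maximal by Rockafellar's theorem [12]. Alizadeh, Bianchi and Pini [2, Theorem 18] obtained the following extension. Let $f\in\Gamma_e(X)$, and assume that the functions $e(x,\cdot)$, $x\in X$, are Lipschitz on $X$ with a common constant. Assume also that, for $x\in\operatorname{dom}(f)$, the function $e(x,\cdot)$ is convex, vanishes at $x$ and has Fréchet derivative $0$ there. Then $\partial^ef$ equals the Clarke-Rockafellar subdifferential $\partial^{CR}f$ and is maximal $2e$-monotone.

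Their proof builds on the work of Ivanov and Zlateva [8] on semi-convex functions. An analogue of Rockafellar's theorem for lower semicontinuous approximately convex functions, a class introduced in [11], is due to Daniilidis, Jules and Lassonde [5]. In [2] and [5] the error is of smaller order than the distance at *all* small scales, and this forces $f$ to have directional derivatives.

Our aim is to find out how small the error really has to be. The answer is a condition that we call *flatness*: along each ray, $e$ must be of smaller order than the distance on *some* sequence of scales. For a separately usc $e$ we prove the following.

- If $e$ is flat, then for every $f\in\Gamma_e(X)$ the operator $\partial^ef$ is the unique maximal $2e$-monotone extension of $\partial^{CR}f$. The converse also holds (Theorems 8 and 14).
- If $e$ is flat, then $\partial^{CR}f=\partial^ef$ whenever $f\in\Gamma_e(X)$ has a domain with nonempty relative interior. The same holds for every $f\in\Gamma_e(X)$ if flatness is locally uniform in the direction (Theorem 11). The theorem of [2] is a special case of Corollary 12.
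- Flatness is necessary for either conclusion of [2] to hold on all of $\Gamma_e(X)$. It is sufficient, with no further assumption, exactly when $\dim X<\infty$ (Theorem 14 and Corollary 16).

The functions covered need not have directional derivatives (Example 5), so the results reach beyond the classes of [2] and [5]. Our main tool is an estimate of Jules and Lassonde [9], who combined it with a minimization on segments to treat the case without error.

Section 2 introduces flatness and describes $\partial^ef$ through Dini derivatives. Section 3 deals with the maximality of $\partial^ef$. Section 4 deals with that of $\partial^{CR}f$ and with the necessity of flatness. The infinite dimensional counterexample is built in Section 5.

## 2 Flat error bifunctions and generalized subdifferentials

Let $f$ be proper and lower semicontinuous, and let $x\in\operatorname{dom}(f)$. We denote by $D_+f(x;v)$ and $D^+f(x;v)$ the lower and upper limits of $(f(x+tv)-f(x))/t$ as $t\downarrow0$. We also set
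$$f^0(x;v)=\sup_{\epsilon>0}\ \limsup_{y\to_fx,\ t\downarrow0}\ \inf_{w\in v+\epsilon B}\frac{f(y+tw)-f(y)}{t},$$
where $y\to_fx$ stands for $(y,f(y))\to(x,f(x))$, the value $y=x$ being allowed. Then
$$\partial^{CR}f(x)=\{x^*\in X^*:\ \langle x^*,v\rangle\le f^0(x;v)\quad\forall v\in X\},$$
and $\partial^{CR}f$ is empty outside $\operatorname{dom}(f)$. We shall use three known facts.

**(F1)** ([13]) The epigraph of $f^0(x;\cdot)$ is a convex cone. If $f$ is convex, $\partial^{CR}f$ is the subdifferential $\partial f$ of convex analysis.

**(F2)** ([9, Theorem 2.1]) Let $z\in\operatorname{dom}(f)$, $d\in X$, and let $\lambda<D_+f(z;d)$ be real. Then there are $(z_n,z_n^*)\in\operatorname{gr}(\partial^{CR}f)$ with
$$z_n\to z,\qquad\langle z_n^*,z_n-z\rangle\le 1/n,\qquad\langle z_n^*,d\rangle>\lambda .$$

**(F3)** ([6]) Let $g$ be real-valued, lower semicontinuous and bounded below on a nonempty complete metric space $(Z,d)$, and let $\lambda>0$. Then some $p\in Z$ satisfies $g(p)\le g(q)+\lambda d(p,q)$ for all $q\in Z$.

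**Definition 1** *For an error bifunction $e$ and $x\neq y$, put*
$$\rho_e(x,y)=\liminf_{t\downarrow0}\frac{e(x,x+t(y-x))}{t}\in[0,+\infty].$$
*We say that $e$ is* flat on *a convex set $C$ if*

*(i) $\rho_e(x,y)=0$ for all distinct $x,y\in C$;*

*(ii) $\rho_e(x,y)<+\infty$ for all $x\in\overline C\setminus C$ and $y\in C$.*

*We say that $e$ is* flat *if it is flat on $X$. In that case it is flat on every convex set.*

**Remark 2** Under the assumptions of [2, Theorem 18], $e$ is continuous and flat on $\operatorname{dom}(f)$. Indeed, (i) follows from the differentiability assumption. If $\alpha$ is the common Lipschitz constant, symmetry gives $|e(x,y)-e(x',y')|\le\alpha(\|x-x'\|+\|y-y'\|)$. Hence, for $x\in\overline{\operatorname{dom}(f)}$, we have $e(x,x)=0$ and $\rho_e(x,y)\le\alpha\|y-x\|$.

The next inclusion is known [1, Theorem 3.5]. We give its short proof because we also need inequality (3).

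**Proposition 3** *Let $e$ be separately usc and $f\in\Gamma_e(X)$. Then*
$$f^0(x;y-x)\le f(y)-f(x)+e(x,y)\qquad\forall x,y\in\operatorname{dom}(f).\tag{3}$$
*In particular, $\partial^{CR}f\subseteq\partial^ef$.*

**Proof.** Fix $\epsilon>0$. If $x'\in\operatorname{dom}(f)$ and $\|x'-x\|<\epsilon$, then $w=y-x'$ lies in $y-x+\epsilon B$. By (1),
$$\frac{f(x'+tw)-f(x')}{t}\le f(y)-f(x')+e(x',y)\qquad\forall t\in(0,1).$$
Take the upper limit as $x'\to_fx$ and $t\downarrow0$. ■

Under flatness, the global condition (2) becomes a local one.

**Proposition 4** *Let $f$ be proper and $e$-convex, let $e$ be flat on $\operatorname{dom}(f)$, and let $x\in\operatorname{dom}(f)$. For $x^*\in X^*$ the following are equivalent:*

*(i) $x^*\in\partial^ef(x)$;*

*(ii) the inequality in (2) holds for all $y$ in a neighbourhood of $x$;*

*(iii) $\langle x^*,v\rangle\le D^+f(x;v)$ for all $v\in X$.*

**Proof.** Clearly (i) implies (ii).

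(ii) implies (iii): we may assume that $v\neq0$ and $x+\tau v\in\operatorname{dom}(f)$ for some $\tau>0$, since otherwise the inequality is trivial. As $\rho_e(x,x+\tau v)=0$, there are $t_n\downarrow0$ with $e(x,x+t_nv)/t_n\to0$. For large $n$,
$$\langle x^*,v\rangle\le\frac{f(x+t_nv)-f(x)}{t_n}+\frac{e(x,x+t_nv)}{t_n},$$
and (iii) follows.

(iii) implies (i): by (1), $D^+f(x;y-x)\le f(y)-f(x)+e(x,y)$ for all $y$ (see also [3, Proposition 6]). ■

In the settings of [2] and [5], the quotients $q(t)=(f(x+tv)-f(x))/t$ satisfy $q(s)\le q(t)+o(1)$ for $0<s<t$, as $t\downarrow 0$. They therefore have a limit in $[-\infty,+\infty]$. Flatness does not imply this.

**Example 5** Let $X=\mathbb R$ and $I=[0,1/3]$. For $0<t\le1/3$ put
$$\sigma(t)=\sin\log\log(1/t),\qquad \kappa(t)=1/\log(1/t).$$
The function $\kappa$ is increasing, $\kappa\le1$, and $|\sigma'(t)|\le\kappa(t)/t$. Hence
$$|\sigma(s)-\sigma(t)|\le\kappa(t)\log(t/s),\qquad 0<s\le t\le 1/3.\tag{4}$$
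Let $f(x)=\int_0^x\sigma(s)\,ds$ on $I$ and $f=+\infty$ elsewhere. For $0\le x<y\le1/3$ set
$$e(x,y)=e(y,x)=(y-x)\min\{1-\sigma(y)+\kappa(y),\ \log(y/x)\},$$
with $\log(y/0)=+\infty$, and let $e=0$ at all other pairs.

The bifunction $e$ is continuous on the closed set $I\times I$ and zero outside it, so it is upper semicontinuous. It is also flat. At $x>0$ this follows from the logarithmic term, and at $x=0$ we use points $y_n\downarrow0$ with $\sigma(y_n)=1$.

Let $m(a,b)$ be the mean of $\sigma$ on $[a,b]$. For $0\le z<y$, the mean of $s\mapsto\log(y/s)$ on $[z,y]$ is at most $1$. Thus (4) gives $|m(z,y)-\sigma(y)|\le\kappa(y)$. For $x<y$ in $I$ and $z=(1-t)x+ty$, this estimate, (4) and $m(x,z)\le1$ yield
$$f(z)-(1-t)f(x)-tf(y)=t(1-t)(y-x)\big(m(x,z)-m(z,y)\big)\le t(1-t)e(x,y).$$
So $f\in\Gamma_e(\mathbb R)$. However $|f(y)/y-\sigma(y)|\le\kappa(y)$, so $D_+f(0;1)=-1$ and $D^+f(0;1)=1$. Consequently $f$ is not approximately convex at $0$, and no choice of error bifunction brings it under [2, Theorem 18].

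## 3 Maximality of the e-subdifferential

We first turn a relation with the graph of $\partial^{CR}f$ into a bound on radial derivatives. For $e'=0$ this step comes from [9].

**Lemma 6** *Let $f$ be proper and lower semicontinuous, let $e'$ be a separately usc error bifunction, and let $U\subseteq X$ be open. Suppose that $(x,x^*)\in X\times X^*$ satisfies*
$$\langle x^*-z^*,z-x\rangle\le e'(x,z)\qquad\forall z\in U,\ z^*\in\partial^{CR}f(z).\tag{5}$$
*Then $D_+f(z;x-z)\le\langle x^*,x-z\rangle+e'(x,z)$ for all $z\in U\cap\operatorname{dom}(f)$.*

**Proof.** Let $\lambda<D_+f(z;x-z)$ be real, and take $(z_n,z_n^*)$ from (F2) with $d=x-z$. For large $n$ we have $z_n\in U$, and then
$$\lambda-\frac1n<\langle z_n^*,x-z_n\rangle\le\langle x^*,x-z_n\rangle+e'(x,z_n).$$
Upper semicontinuity of $e'(x,\cdot)$ gives $\lambda\le\langle x^*,x-z\rangle+e'(x,z)$. ■

Integrating this bound along a ray would require control of $e'$ at almost every scale. We use $e$-convexity instead. A single violation of (2) makes $f-x^*$ decrease at a fixed rate along a whole initial piece of the ray, and one sequence of scales suffices to exclude this. No flatness is assumed in the next statement.

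**Proposition 7** *Let $e,e'$ be separately usc error bifunctions and $f\in\Gamma_e(X)$. Let $U$ be open and convex, and let $(x,x^*)\in U\times X^*$ satisfy (5). Then, for every $y\in U\cap\operatorname{dom}(f)$ with $y\ne x$, the segment $(x,y]$ lies in $\operatorname{dom}(f)$ and*
$$f(x)+\langle x^*,y-x\rangle\le f(y)+e(x,y)+\rho_{e'}(x,y).\tag{6}$$

**Proof.** Put $v=y-x$ and $x_t=x+tv$, and define
$$\phi(t)=f(x_t)-t\langle x^*,v\rangle\quad(0\le t\le1),\qquad r(t)=\frac{e'(x,x_t)}{t}\quad(0<t\le1).$$
The function $\phi$ is lower semicontinuous and $\phi(1)<+\infty$. Since $x-x_t=-tv$, Lemma 6 gives
$$\liminf_{h\downarrow0}\frac{\phi(t-h)-\phi(t)}{h}\le r(t)\qquad\text{if }0<t\le1\text{ and }\phi(t)<+\infty.\tag{7}$$

Fix $a\in(0,1)$. The function $r$ is real-valued and upper semicontinuous on $[a,1]$, so there is a real $M>\sup_{[a,1]}r$. The function $\phi(t)+Mt$ attains a finite minimum on $[a,1]$, at some $t_0$. If $t_0>a$, then $\phi(t_0-h)-\phi(t_0)\ge Mh$ for small $h>0$, contrary to (7). Hence $t_0=a$ and $\phi(a)<+\infty$. This proves that $(x,y]\subseteq\operatorname{dom}(f)$.

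Inequality (6) says that $\phi(0)-\phi(1)-e(x,y)\le\rho_{e'}(x,y)$, where $\phi(0)$ may be $+\infty$. Since $\rho_{e'}\ge 0$, it suffices to prove that $c\le\rho_{e'}(x,y)$ for every real $c$ with
$$0<c<\phi(0)-\phi(1)-e(x,y).$$
By lower semicontinuity of $\phi$ and upper semicontinuity of $e(\cdot,y)$, there is $\delta\in(0,1)$ such that
$$\phi(s)-\phi(1)-e(x_s,y)>c\qquad\forall s\in(0,\delta).$$
Let $0<s<t<\delta$ and $\lambda=(t-s)/(1-s)$, so that $x_t=(1-\lambda)x_s+\lambda y$. By (1),
$$\phi(s)-\phi(t)\ge\lambda\big(\phi(s)-\phi(1)-e(x_s,y)\big)\ge c\,(t-s).$$
Dividing by $t-s$, letting $s\uparrow t$ and using (7), we obtain $r(t)\ge c$ for *every* $t\in(0,\delta)$. Therefore $\rho_{e'}(x,y)\ge c$. ■

**Theorem 8** *Let $e$ be separately usc, let $f\in\Gamma_e(X)$, and suppose that $e$ is flat on $\operatorname{dom}(f)$.*

*(i) We have $\partial^ef=(\partial^{CR}f)^{\widetilde{2e}}$. The operator $\partial^ef$ is maximal $2e$-monotone, and it is the only maximal $2e$-monotone extension of $\partial^{CR}f$.*

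*(ii) Let $e'$ be any separately usc error bifunction that is flat on $\operatorname{dom}(f)$, and let $U$ be an open convex set meeting $\operatorname{dom}(f)$. If $(x,x^*)\in U\times X^*$ satisfies (5), then $x^*\in\partial^ef(x)$.*

**Proof.** We begin with (ii). Suppose that $x\notin\operatorname{dom}(f)$, and pick $y\in U\cap\operatorname{dom}(f)$. By Proposition 7, $x\in\overline{\operatorname{dom}(f)}$, so $\rho_{e'}(x,y)<+\infty$. Then (6) gives $f(x)<+\infty$, a contradiction.

Thus $x\in\operatorname{dom}(f)$, and $\rho_{e'}(x,y)=0$ for all $y\in\operatorname{dom}(f)\setminus\{x\}$. By (6), the inequality in (2) holds for all $y\in U$. Proposition 4 gives $x^*\in\partial^ef(x)$.

To prove (i), we use in turn the $2e$-monotonicity of $\partial^ef$, Proposition 3, and (ii) with $U=X$ and $e'=2e$:
$$\partial^ef\subseteq(\partial^ef)^{\widetilde{2e}}\subseteq(\partial^{CR}f)^{\widetilde{2e}}\subseteq\partial^ef.$$
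These operators therefore coincide, and $\partial^ef$ is maximal. Any $2e$-monotone extension of $\partial^{CR}f$ is contained in $(\partial^{CR}f)^{\widetilde{2e}}=\partial^ef$, which proves uniqueness. ■

For $e=e'=0$, part (ii) is the local maximality property of convex subdifferentials found in [7, 14].

**Remark 9** In Theorem 8(i) it is enough that $e\le\hat e$ for some separately usc error bifunction $\hat e$ that is flat on $\operatorname{dom}(f)$. Indeed, Proposition 4 then gives $\partial^ef=\partial^{\hat e}f$, and so
$$\partial^{CR}f\subseteq\partial^ef\subseteq(\partial^{CR}f)^{\widetilde{2e}}\subseteq(\partial^{CR}f)^{\widetilde{2\hat e}}=\partial^ef .$$

On the other hand, neither upper semicontinuity nor condition (ii) of Definition 1 can simply be deleted.

**Example 10** On $\mathbb R$, let $f(x)=-\log x$ for $x>0$ and $f(x)=+\infty$ otherwise. In both cases below $e$ vanishes on $\operatorname{dom}(f)\times\operatorname{dom}(f)$, so $\operatorname{gr}(\partial^ef)=\{(z,-1/z):z>0\}$.

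(a) Let $e(x,y)=1$ if $xy=0$, and $e(x,y)=0$ otherwise. Then $e$ is separately usc, but $\rho_e(0,1)=+\infty$. The pair $(0,0)$ is $2e$-monotonically related to $\operatorname{gr}(\partial^ef)$.

(b) Let $e(-1,z)=e(z,-1)=1+1/z$ for $z>0$, and $e=0$ otherwise. Each $e(x,\cdot)$ vanishes near $x$, so $e$ is flat. The pair $(-1,0)$ is $2e$-monotonically related to $\operatorname{gr}(\partial^ef)$.

In neither case is $\partial^ef$ maximal.

## 4 Maximality of the Clarke-Rockafellar subdifferential

Under the assumptions of Theorem 8, $\partial^{CR}f$ is maximal exactly when it equals $\partial^ef$. We give three sufficient conditions for this equality. For a convex set $C$, we write $\operatorname{ri}C$ for its interior relative to its closed affine hull.

**Theorem 11** *Let $e$ be separately usc, let $f\in\Gamma_e(X)$, and suppose that $e$ is flat on $\operatorname{dom}(f)$. Let $x\in\operatorname{dom}(f)$. Then $\partial^{CR}f(x)=\partial^ef(x)$ in each of the following cases:*

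*(a) $\operatorname{ri}\operatorname{dom}(f)\neq\emptyset$;*

*(b) for every unit vector $v$ and every $\eta>0$ there are $\epsilon_0>0$ and $t_n\downarrow0$ such that*
$$e(x,x+t_nw)\le\eta t_n\quad\text{whenever }\|w\|=1,\ \|w-v\|<\epsilon_0,\ x+t_nw\in\operatorname{dom}(f);$$

*(c) the restriction of $f$ to $\operatorname{dom}(f)$ is Lipschitz near $x$.*

**Proof.** By Proposition 3, we must exclude the existence of $x^*\in\partial^ef(x)\setminus\partial^{CR}f(x)$. After translating $f$ and $e$ and subtracting a continuous affine function from $f$, we may assume that $x=0$, $x^*=0$ and $f(0)=0$. By (2) and Proposition 4,
$$f(y)+e(0,y)\ge0\quad\text{and}\quad D^+f(0;y)\ge0\qquad\forall y\in X.\tag{8}$$

There is $v$ with $f^0(0;v)<0$, and we may take $v\ne0$. Indeed, if $f^0(0;0)<0$, then $f$ takes negative values, so $\operatorname{dom}(f)$ contains some $y\neq0$. By (3) we have $f^0(0;y)<+\infty$, and (F1) then gives $f^0(0;y)=-\infty$.

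We may thus fix a unit vector $v$ and $c>0$ with $f^0(0;v)<-c$. The definition of $f^0$ gives the following descent property.

**(D)** For each $\epsilon>0$ there is $\delta>0$ such that, whenever $\|y\|<\delta$, $|f(y)|<\delta$ and $0<t<\delta$, some $w\in v+\epsilon B$ satisfies $f(y+tw)<f(y)-ct$.

Once $\epsilon$ is chosen, $w_t$ will denote a vector given by (D) for $y=0$. Thus $\|w_t-v\|<\epsilon$ and $f(tw_t)<-ct$.

*Case (a).* We combine a Baire argument with an idea from Rockafellar's treatment of directionally Lipschitzian functions [13]. Let $Y$ be the closed linear span of $\operatorname{dom}(f)$. For every $\epsilon$ the vectors $w_t$ lie in $Y$, and hence $v\in Y$.

Let $F_n$ be the set of $z\in Y$ such that
$$f((1-s)y+sz)\le(1-s)f(y)+sn\qquad\forall s\in(0,1),\ \forall y\in\operatorname{dom}(f)\text{ with }\|y\|<1/n.$$
Each $F_n$ is closed, because $f$ is lower semicontinuous. If $z\in\operatorname{dom}(f)$, then $e(\cdot,z)$ is bounded near $0$, so (1) shows that $z\in F_n$ for large $n$. Since $\operatorname{dom}(f)$ has interior points in $Y$, Baire's theorem yields $n$, $u\in Y$ and $R>0$ with $(u+RB)\cap Y\subseteq F_n$.

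Choose $\lambda>0$ with $\lambda n<c$, and apply (D) with $\epsilon=\lambda R/2$. For small $t>0$ put
$$y=tw_t,\qquad z=u+y+\frac{v-w_t}{\lambda},\qquad s=\lambda t .$$
Then $\|y\|<1/n$, $z\in(u+RB)\cap Y$, and $(1-s)y+sz=t(v+\lambda u)$. Hence
$$f(t(v+\lambda u))\le-(1-\lambda t)ct+\lambda nt .$$
It follows that $D^+f(0;v+\lambda u)\le-c+\lambda n<0$, contrary to (8).

*Case (b).* We continue the descent until it meets a prescribed sphere, in the spirit of the flow-invariance arguments of [4]. Take $\epsilon_0$ and $(t_n)$ from (b) for $\eta=c/4$. Apply (D) with $\epsilon=\min\{\epsilon_0/5,1/2\}$. By lower semicontinuity we can fix $t=t_n<\delta$ so small that $f(y)>-\delta$ whenever $\|y\|\le t$. Let
$$Z=\{(y,s)\in X\times[0,+\infty):\ \|y\|\le t,\ \|y-sv\|\le\epsilon s,\ f(y)\le-cs\}.$$
This set is closed and contains $(0,0)$. Its points satisfy $\big|\|y\|-s\big|\le\epsilon s$, and so $s\le2t$. By (F3), applied to $g(y,s)=-s$, there is $(y,s)\in Z$ with
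$$s'-s\le\tfrac13\big(\|y'-y\|+|s'-s|\big)\qquad\forall(y',s')\in Z.\tag{9}$$

Suppose that $\|y\|<t$. Since $-\delta<f(y)\le0$, property (D) provides, for small $h>0$, a vector $w\in v+\epsilon B$ with $(y+hw,s+h)\in Z$. As $\|w\|\le3/2$, (9) gives $h\le\frac56h$, which is impossible.

Hence $\|y\|=t$ and $|t-s|\le\epsilon s$. Therefore $s\ge t/2$ and
$$\|y-tv\|\le2\epsilon s\le4\epsilon t<\epsilon_0t .$$
Condition (b), applied to the unit vector $y/t$, gives $e(0,y)\le ct/4$. Since $f(y)\le-ct/2$, this contradicts (8).

*Case (c).* Let $L>0$ be a Lipschitz constant, and apply (D) with $2L\epsilon<c$. Fix $\tau\in(0,\delta)$ and put $w=w_\tau$. For small $t>0$, both $tw$ and $tw_t$ are points of $\operatorname{dom}(f)$ close to $0$. Hence
$$f(tw)\le f(tw_t)+2L\epsilon t\le(2L\epsilon-c)t .$$
Thus $D^+f(0;w)<0$, again contrary to (8). ■

**Corollary 12** *Let $e$ be separately usc, let $f\in\Gamma_e(X)$, and let $e$ be flat on $\operatorname{dom}(f)$. Suppose either that $\operatorname{ri}\operatorname{dom}(f)\ne\emptyset$, or that each $x\in\operatorname{dom}(f)$ satisfies one of the following:*

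*(i) $e(x,\cdot)$ is Lipschitz near $x$;*

*(ii) $e(x,x+tw)/t\to0$ as $t\downarrow0$ and $w\to v$, for every unit vector $v$;*

*(iii) $\liminf_{t\downarrow0}\ t^{-1}\sup\{e(x,y):\|y-x\|=t\}=0$.*

*Then $\partial^{CR}f=\partial^ef$, and this operator is maximal $2e$-monotone.*

**Proof.** By Theorems 8 and 11, it suffices to derive condition (b) of Theorem 11 from each of (i)–(iii). For (ii) and (iii) this is immediate.

Assume (i), with constant $L>0$, and put $\epsilon_0=\eta/(4L)$. We may suppose that some unit vector $w_0$ with $\|w_0-v\|<\epsilon_0$ satisfies $x+\tau w_0\in\operatorname{dom}(f)$ for some $\tau>0$, since otherwise the requirement is vacuous. Flatness gives $t_n\downarrow0$ with $e(x,x+t_nw_0)\le\eta t_n/2$. For large $n$ and every unit $w$ with $\|w-v\|<\epsilon_0$,
$$e(x,x+t_nw)\le\eta t_n/2+2L\epsilon_0t_n=\eta t_n .\qquad\blacksquare$$

By Remark 2, this corollary contains [2, Theorem 18], whose assumptions imply each of (i)–(iii). It also applies to Example 5.

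We now show that flatness cannot be weakened, even if only indicator functions of segments are considered.

**Proposition 13** *If an error bifunction $e$ is not flat, there is a closed segment with an endpoint $x$ whose indicator function $f\in\Gamma_e(X)$ satisfies*
$$\partial^{CR}f(x)\subsetneq\partial^ef(x)\subsetneq(\partial^{CR}f)^{\widetilde{2e}}(x).$$

**Proof.** There are $x\in X$, $v\neq0$ and $\tau>0$ such that
$$m=\inf_{0<t\le\tau}\frac{e(x,x+tv)}{t}\in(0,+\infty).$$
Let $f$ be the indicator function of $[x,x+\tau v]$. By (F1) and (2),
$$\partial^{CR}f(x)=\{x^*:\langle x^*,v\rangle\le0\},\qquad\partial^ef(x)=\{x^*:\langle x^*,v\rangle\le m\}.$$
Let $z=x+tv$ with $0<t\le\tau$. Then $0\in\partial f(z)$, and $\langle z^*,v\rangle\ge0$ for every $z^*\in\partial f(z)$. So the maximum of $\langle x^*-z^*,z-x\rangle$ over $z^*\in\partial f(z)$ is $t\langle x^*,v\rangle$. It follows that
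$$(\partial^{CR}f)^{\widetilde{2e}}(x)=\{x^*:\langle x^*,v\rangle\le2m\}.\qquad\blacksquare$$

**Theorem 14** *For a separately usc error bifunction $e$, consider these properties:*

*(i) $e$ is flat;*

*(ii) for every $f\in\Gamma_e(X)$, $\partial^ef$ is the unique maximal $2e$-monotone extension of $\partial^{CR}f$;*

*(iii) for every $f\in\Gamma_e(X)$, $\partial^{CR}f=\partial^ef$;*

*(iv) for every $f\in\Gamma_e(X)$, $\partial^{CR}f$ is maximal $2e$-monotone.*

*Then (iv) $\Longleftrightarrow$ (iii) $\Longrightarrow$ (ii) $\Longleftrightarrow$ (i). All four properties are equivalent in each of the following cases:*

*(a) $X$ is finite dimensional;*

*(b) for every $x$, $e(x,\cdot)$ is Lipschitz near $x$ (for instance, $e(x,\cdot)$ is convex);*

*(c) $e(x,y)=\varphi(\|x-y\|)$ for some function $\varphi$; here (i) reads $\liminf_{t\downarrow0}\varphi(t)/t=0$.*

**Proof.** Theorem 8 shows that (i) implies (ii). If (i) fails, take $f$ and $x$ from Proposition 13. Then (iii) and (iv) clearly fail. Adjoin to $\operatorname{gr}(\partial^{CR}f)$ a pair $(x,x^*)$ with $x^*\in(\partial^{CR}f)^{\widetilde{2e}}(x)\setminus\partial^ef(x)$. The resulting operator is $2e$-monotone, and its maximal extensions differ from $\partial^ef$. So (ii) fails as well.

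Hence each of (ii), (iii), (iv) implies (i). Under (i), properties (iii) and (iv) are equivalent by Theorem 8.

It remains to deduce (iii) from (i) in the three cases, and we use Corollary 12. In case (a), every nonempty convex set has nonempty relative interior. Case (b) is condition (i) of the corollary; note that a real-valued, upper semicontinuous convex function is locally Lipschitz. In case (c), flatness is condition (iii) of the corollary. ■

## 5 Flatness and the dimension of the space

The restrictions in the last part of Theorem 14 cannot be removed. The next result also shows that condition (ii) of Corollary 12 cannot be weakened to the vanishing of the Gâteaux derivative.

**Theorem 15** *Let $X$ be infinite dimensional. There are a function $f$, continuous on its compact convex domain, and flat error bifunctions $e_1,e_2$ depending only on $x-y$, such that:*

*(i) $e_1$ is upper semicontinuous, and $e_1(x,x+tv)=O(t^2)$ as $t\to0$ for all $x,v\in X$;*

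*(ii) $e_2$ is continuous on $X\times X$;*

*(iii) for $e\in\{e_1,e_2\}$ we have $f\in\Gamma_e(X)$ and $0\in\partial^ef(0)$, whereas $\partial^{CR}f(0)=\emptyset$.*

*In particular, $\partial^{CR}f$ is not maximal $2e$-monotone for either choice of $e$.*

**Proof.** The space $X$ contains a normalized basic sequence $(u_n)_{n\ge1}$ [10, Theorem 1.a.5]. By the Hahn-Banach theorem, its coordinate functionals extend to a bounded sequence $(u_n^*)$ in $X^*$. For $h\in X$ write $h_n=\langle u_n^*,h\rangle$. Put
$$K=\Big\{\sum_{n\ge1}a_nu_n:\ 0\le a_n\le8^{-n}\Big\},\qquad\ell(h)=\sum_{n\ge1}4^nh_n\quad(h\in\operatorname{span}K).$$
The set $K$ is compact and convex. The map $\ell$ is linear, and it is continuous on $K-K$ by uniform convergence. Define $f=-\ell^2$ on $K$ and $f=+\infty$ elsewhere. For $x,y\in K$ and $t\in(0,1)$,
$$f((1-t)x+ty)=(1-t)f(x)+tf(y)+t(1-t)\ell(x-y)^2 .$$
Hence $f\in\Gamma_e(X)$ and $0\in\partial^ef(0)$ for every error bifunction $e$ with
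$$e(x,y)\ge\ell(x-y)^2\qquad\forall x,y\in K.\tag{10}$$

*The set $\partial^{CR}f(0)$ is empty.* Let $y\in K$ with $\ell(y)\le1/4$, and let $0<s\le1/16$. Let $n\ge1$ be the largest integer such that
$$\ell(y)\le2^{-n-1}\quad\text{and}\quad s\le8^{-n}/2 .$$
Then $y_n\le4^{-n}\ell(y)\le8^{-n}/2$, so $y+su_n\in K$. By maximality of $n$, either $\ell(y)>2^{-n-2}$ or $s>8^{-n-1}/2$. In both cases
$$f(y)-f(y+su_n)=s\big(2\cdot4^n\ell(y)+16^ns\big)\ge2^{n-4}s .$$
Given $\epsilon>0$, take $s=\epsilon t/2$. For $y\in K$ with $|f(y)|$ small and for small $t>0$ we get
$$\inf_{w\in\epsilon B}\frac{f(y+tw)-f(y)}{t}\le-2^{n-5}\epsilon .$$
Since $n\to\infty$ as $y\to_f0$ and $t\downarrow0$, we have $f^0(0;0)=-\infty$. Thus $\partial^{CR}f(0)=\emptyset$.

*Construction of $e_1$.* Put $e_1(x,y)=\ell(x-y)^2$ if $x-y\in K-K$, and $e_1(x,y)=0$ otherwise. Then (10) holds, and $e_1$ is upper semicontinuous because $K-K$ is closed. If $v\in\operatorname{span}K$, then $e_1(x,x+tv)\le t^2\ell(v)^2$. Otherwise $e_1(x,x+tv)=0$ for all $t$. This proves (i), and hence the flatness of $e_1$.

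*Construction of $e_2$.* Let $\theta(s)=\min\{1,\max\{2-|s|,0\}\}$, and set
$$G(h)=\sum_{n\ge1}4^n|h_n|\prod_{k=1}^{8n}\theta(8^kh_k),\qquad e_2(x,y)=G(x-y)^2 .$$
The $n$-th term is continuous and even in $h$. It vanishes unless $|h_n|<2\cdot8^{-n}$, so it is at most $2^{1-n}$. Hence $G$ is continuous and even. On $K-K$ all the products equal $1$, so $G\ge|\ell|$ there, and (10) holds.

To check flatness, fix $v\ne0$. If $|v_m|\le5^{-m}$ for all large $m$, then $G(tv)\le t\sum_n4^n|v_n|=O(t)$, and so $G(tv)^2/t\to0$.

Otherwise $|v_m|>5^{-m}$ for infinitely many $m$. For these $m$ put $t_m=2(5/8)^m$. Then $\theta(8^mt_mv_m)=0$, so all terms of $G(t_mv)$ with $8n\ge m$ vanish. With $C=\sup_n|v_n|<+\infty$ we obtain
$$G(t_mv)\le Ct_m\sum_{1\le n<m/8}4^n\le2Ct_m4^{m/8}.$$
Therefore
$$\frac{G(t_mv)^2}{t_m}\le8C^2\Big(\frac{5\sqrt2}{8}\Big)^m\longrightarrow0,$$
and $e_2$ is flat.

Finally, for $e\in\{e_1,e_2\}$, Proposition 3 and (iii) show that $\partial^ef$ is a $2e$-monotone operator strictly containing $\partial^{CR}f$. ■

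Theorems 14 and 15 together characterize the finite dimensional spaces.

**Corollary 16** *The space $X$ is finite dimensional if and only if $\partial^{CR}f$ is maximal $2e$-monotone for every continuous flat error bifunction $e$ and every $f\in\Gamma_e(X)$.*

In the example of Theorem 15 the operator $\partial^ef$ is still maximal, by Theorem 8. For a general separately usc $e$ on an infinite dimensional space, we have not found a condition on $e$ that is both necessary and sufficient for properties (iii) and (iv) of Theorem 14.

## References

[1] M.H. Alizadeh, *On e-convex functions and e-subdifferentials in locally convex spaces*, Optimization **72** (2023), 1347-1362.

[2] M.H. Alizadeh, M. Bianchi and R. Pini, *On e-monotonicity and maximality of operators in Banach spaces*, J. Global Optim. (2024), doi:10.1007/s10898-024-01435-8.

[3] M.H. Alizadeh and A.Y. Zanjani, *Generalized convex functions and their applications in optimality conditions*, arXiv:2402.15597.

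[4] H. Brézis and F.E. Browder, *A general principle on ordered sets in nonlinear functional analysis*, Adv. Math. **21** (1976), 355-364.

[5] A. Daniilidis, F. Jules and M. Lassonde, *Subdifferential characterization of approximate convexity: the lower semicontinuous case*, Math. Program. **116** (2009), 115-127.

[6] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324-353.

[7] S. Fitzpatrick and R.R. Phelps, *Some properties of maximal monotone operators on nonreflexive Banach spaces*, Set-Valued Anal. **3** (1995), 51-69.

[8] M. Ivanov and N. Zlateva, *Abstract subdifferential calculus and semi-convex functions*, Serdica Math. J. **23** (1997), 35-58.

[9] F. Jules and M. Lassonde, *Subdifferential test for optimality*, J. Global Optim. **59** (2014), 101-106; numbering as in arXiv:1212.0532.

[10] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces I*, Springer (1977).

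[11] H.V. Ngai, D.T. Luc and M. Théra, *Approximate convex functions*, J. Nonlinear Convex Anal. **1** (2000), 155-176.

[12] R.T. Rockafellar, *On the maximal monotonicity of subdifferential mappings*, Pacific J. Math. **33** (1970), 209-216.

[13] R.T. Rockafellar, *Generalized directional derivatives and subgradients of nonconvex functions*, Canad. J. Math. **32** (1980), 257-280.

[14] A. Verona and M.E. Verona, *Remarks on subgradients and ε-subgradients*, Set-Valued Anal. **1** (1993), 261-272.
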